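# Conditional mean residual life given a moving marker: minimax risk without smoothness assumptions

Claude

*Autonomous unpublished manuscript*

We study nonparametric estimation of the mean residual life (MRL) given the current value of a marker, recorded at $N$ regular visits on each of $n$ subjects. No smoothness of the MRL is assumed. Among subjects at risk, the marker has a density bounded above and below with respect to a known measure. Its unpredictability between visits is bounded below by a sequence $(\lambda_k)$, attached to an orthonormal basis that satisfies the usual sup-norm condition. When marker and death form a Markov process and the lifetime has a second moment, we use this sequence to build an estimator with integrated squared risk at most a constant times $n^{-1}\sum_{k\le n}(1+\lambda_k)^{-1}$. Marker-dependent dropout at a bounded rate is allowed. This order is minimax whenever the basis and the sequence come from the spectral decomposition of a reversible kernel. For a stationary reversible marker, we also find the minimax order when a bounded, uncensored lifetime may depend on the whole path. Diffusions with measurable coefficients and high-dimensional binary markers serve as examples.

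**Keywords:** censoring; dynamic prediction; Markov marker; mean residual life; minimax risk; temporal differences

**MSC 2020:** 62G05; 62N02; 62M05

## 1. Introduction

A patient in a clinical trial returns for regular visits, and at each of them would like to know how long he or she can still expect to live. The answer should reflect the patient's present condition. Let $Y$ be the lifetime and $X_t$ the marker measured at visit $t$, which takes place at time $t/N$. The quantity of interest is the conditional mean residual life (MRL)

$$e_t(x)=\mathbb E(Y-t/N\mid Y>t/N,\ X_t=x),\qquad t=0,\dots,N-1. \tag{1}$$

For a covariate fixed at baseline, semiparametric models were studied by Oakes and Dasu (1990) and Chen and Cheng (2005), and nonparametric estimators by McLain and Ghosh (2011). Brunel and Comte (2011) introduced a regression contrast and proved an oracle inequality for uncensored data. Their variance term has order $D/n$, where $D$ is the dimension of the model in the covariate direction alone. Their rates require Besov regularity, and they point out that several covariates would bring the curse of dimensionality.

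With a moving marker, one may regress the residual life on $X_t$ at each visit, as in landmarking (van Houwelingen 2007). The Markov property is known to allow more. Nielsen (2000) and Bagkavos et al. (2025) obtain parametric rates for future hazards in time-homogeneous marker models. A related effect of irregular paths in density estimation goes back to Castellana and Leadbetter (1986). In reinforcement learning, Cheikhi and Russo (2023) compute the asymptotic gain of temporal difference methods over direct regression for finite chains. Mou (2025) gives non-asymptotic upper bounds for homogeneous elliptic diffusions with smooth coefficients; see also Mou (2026).

Here we show that the movement of the marker can replace smoothness altogether, and we determine the resulting minimax risk up to constants. Movement is measured by numbers $0=\lambda_1\le\lambda_2\le\cdots$. Roughly, the $k$th basis function of the next measurement cannot be forecast from the present one with mean squared error below $\lambda_k/N$. Under the density and basis conditions of Section 2.2, we prove three results.

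1. For a Markov process with $\mathbb EY^2<\infty$ and a bounded dropout rate, the dimension $D$ in the variance term can be replaced by
$$\mathcal D(D)=\sum_{k\le D}\frac1{1+\lambda_k}. \tag{2}$$
The transitions are unknown, and they need not be stationary, reversible or smooth.
2. In the same setting, a risk of order $\mathcal D(n)/n$ is attained with no regularity assumption on $e$. If the basis and the sequence come from a reversible kernel, no estimator improves on this order, even when the law of the marker is known.
3. Suppose that the marker is the stationary chain of such a kernel, and that a bounded, uncensored lifetime may depend on its whole path. The minimax order is then $D_n^*/n$, where
$$D_n^*=\max\{k:\ k(1+\lambda_k)\le n\}. \tag{3}$$

The constants involve neither $n$, $N$, the sequence nor the state space. The examples of Section 4 give the following orders, with $1/N$ to be added to each entry.

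| Marker | Markov lifetime | Path-dependent lifetime |
|---|---|---|
| Brownian motion on a circle | $n^{-1}$ | $n^{-2/3}$ |
| Brownian motion on a 2-torus | $n^{-1}\log n$ | $n^{-1/2}$ |
| Brownian motion on a $d$-torus, $d\ge3$ fixed | $n^{-2/d}$ | $n^{-2/(d+2)}$ |
| $d$ independently switching signs, $n=d^r$, $1\le r\le\sqrt d/3$ | $1/r$ | $1/r$ |

In the last row, given enough visits, a fixed accuracy needs a sample size polynomial in $d$. The same covariates frozen at baseline would need about $2^d$ subjects. To our knowledge, neither minimax formula has appeared before.

Several tools are borrowed. Our responses are the discounted temporal differences of Sutton (1988), whose link with Dirichlet forms appears in Ollivier (2018). The law of total variance is used as in Azar, Munos and Kappen (2013). Censored lifetimes are imputed in the manner of Buckley and James (1979), and the refinement on batches of doubling size follows Krieg (2019). The new step is to give each block of basis functions its own discount, proportional to $\lambda_k$. One martingale inequality then yields both the regularity of $e$ and the contraction of the error.

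Section 2 sets out the model and the estimator. Risk bounds are stated in Section 3, together with a selection rule for an unknown sequence $(\lambda_k)$. Section 4 treats examples, and Section 5 contains the proofs.

## 2. Estimation strategy

### 2.1. *Observations and censoring*

The marker takes values in a standard Borel space $\mathbb X$, and $X_t$ need only be defined when $Y>t/N$. A subject seen at visit $t$ with marker $x$ leaves the study just after that visit with an unknown probability

$$q_t(x)\le\kappa/N .$$

Formally, let $U_0,\dots,U_{N-1}$ be independent uniform variables, independent of the marker and of $Y$. Let $C$ be the first visit with $Y>t/N$ and $U_t<q_t(X_t)$, and set $C=\infty$ if there is none.

For $n$ independent subjects we observe $C$, the values $X_t$ with $t\le C$ and $t/N<Y$, and, when $C=\infty$, the lifetime $Y$. If follow-up ends at time 1, the results apply to the restricted lifetime $Y\wedge1$. The at-risk indicator is

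$$R_t=\mathbf 1\{Y>t/N,\ C>t\}.$$

Our first assumption is the Markov property.

**(A0)** For each $t$, given $Y>t/N$ and $X_t$, the future $(Y,(X_s)_{s>t})$ is independent of $(X_s)_{s<t}$.

### 2.2. *Assumptions and linear spaces*

Let $\pi$ be a known probability on $\mathbb X$. Write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and scalar product of $\mathbb L^2(\pi)$. For $T=(T_0,\dots,T_{N-1})$, put

$$\|T\|_N^2=\frac1N\sum_{t=0}^{N-1}\|T_t\|^2 .$$

Let $(\varphi_k)_{k\ge1}$ be an orthonormal basis with $\varphi_1=1$ and

$$\sum_{k\le D}\varphi_k^2(x)\le\phi D\qquad\text{for all }x\text{ and }D. \tag{4}$$

This is the analogue of condition (9) of Brunel and Comte (2011). Trigonometric, Haar and Walsh bases satisfy it. The models are $S_D=\operatorname{span}(\varphi_1,\dots,\varphi_D)$. If $\mathbb L^2(\pi)$ has finite dimension, all indices $k$ and $D$ are capped at that dimension.

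Fix constants $0<f_0\le1\le f_1$ and a sequence $0=\lambda_1\le\lambda_2\le\dots\le N$, and set $\mathcal E(g)=\sum_k\lambda_k\langle g,\varphi_k\rangle^2$.

**(A1)** For all $t$ and all measurable $B$,
$$f_0\,\pi(B)\le\mathbb P(X_t\in B,\ R_t=1),\qquad \mathbb P(X_t\in B,\ Y>t/N)\le f_1\,\pi(B).$$

**(A2)** For $1\le t<N$ and all $g,h\in\mathbb L^2(\pi)$,
$$\mathbb E\big[R_t\{g(X_t)-h(X_{t-1})\}^2\big]\ge\mathcal E(g)/N .$$

Assumption (A2) is only a lower bound on the randomness of the marker. It remains true if the sequence is decreased, and it always holds with $\lambda\equiv0$.

For the minimax statements we need a condition on the basis and the sequence, which does not involve the law of the data.

**(A3)** There is a $\pi$-reversible Markov kernel $P$ with $P\varphi_k=\rho_k\varphi_k$ and $\lambda_k=N(1-\rho_k^2)$ for all $k$.

A stationary chain with kernel $P$ satisfies

$$\min_h\mathbb E\{g(X_t)-h(X_{t-1})\}^2=\|g\|^2-\|Pg\|^2=\mathcal E(g)/N. \tag{5}$$

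It therefore satisfies (A2) when nobody dies or drops out before time 1.

The squared bias of the model $S_D$ is

$$b^2(D)=\frac1N\sum_t\sum_{k>D}\langle e_t,\varphi_k\rangle^2 .$$

The next result shows why no assumption on it is needed.

**Proposition 2.1** *Assume* (A0)–(A2) *and $\mathbb EY^2<\infty$. Then*

$$\frac1N\sum_t\sum_k(1+\lambda_k)\langle e_t,\varphi_k\rangle^2\le\frac{2\,\mathbb EY^2}{f_0},\qquad\text{and so}\qquad b^2(D)\le\frac{2\,\mathbb EY^2}{f_0}\,\frac{\mathcal D(D)}D .$$

### 2.3. *From the contrast to revisions of the forecast*

Without dropout, the contrast of Brunel and Comte (2011), written for visits and a moving marker, is

$$\Gamma_n(T)=\frac1{nN}\sum_{i=1}^n\sum_tR_t^i\big\{T_t^2(X_t^i)-2(Y^i-t/N)\,T_t(X_t^i)\big\}. \tag{6}$$

It compares each forecast with the final outcome. We shall also compare it with later forecasts. For $0\le t\le N$ and $s=t\wedge C$, let

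$$M_t^T=\begin{cases}s/N+T_s(X_s)&\text{if }s<N\text{ and }Y>s/N,\\ Y&\text{otherwise.}\end{cases}$$

This is the forecast of $Y$ produced by $T$, frozen at dropout, and it is observable. For $0\le p<1$, define the discounted sum of its revisions,

$$y_t(T,p)=\sum_{s=t}^{N-1}(1-p)^{s-t}\,(M_{s+1}^T-M_s^T). \tag{7}$$

With $p=0$ and no dropout, this is the ordinary residual $Y-t/N-T_t(X_t)$ of a subject at risk. A larger $p$ removes noise from the distant future, but relies more on the accuracy of $T$ at later visits.

### 2.4. *The least squares step*

Take a batch of $m$ subjects with responses $y^1,\dots,y^m$. Starting from $g_0=0$, compute

$$g_i=g_{i-1}+\frac{2R_t^i\{y^i-g_{i-1}(X_t^i)\}}{f_0\,i+2\phi D}\sum_{k\le D}\varphi_k(X_t^i)\,\varphi_k,\qquad i=1,\dots,m. \tag{8}$$

Put $H_{t,D}\,y=g_m$ and $H_{t,0}=0$. This is one pass of stochastic gradient descent for the regression of $y$ on $X_t$ over $S_D$. It is linear in the responses and requires no matrix inversion.

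### 2.5. *Definition of the estimator*

We use two constants, $A=60f_1^2/f_0^2$ and $c_0=10^{-6}f_0^2/(\phi f_1)$. They are chosen for the proof and are not optimised.

Given a dimension $D$, set $J=\lceil\log_2D\rceil$, $D_{-1}=0$ and

$$D_j=2^j\wedge D,\qquad p_j=\frac{\lambda_{D_{j-1}+1}}{AN},\qquad 0\le j\le J .$$

The *update of $T$ in dimension $D$*, computed on one batch, is

$$T'_t=T_t+\sum_{j=0}^J\big(H_{t,D_j}-H_{t,D_{j-1}}\big)\,y_t(T,p_j). \tag{9}$$

Features that change slowly are thus fitted to distant outcomes, and features that change quickly to the next few revisions.

Let $L=\lfloor\log_2(n+1)\rfloor-1$, and take disjoint batches of sizes $2^l$, $l=0,\dots,L$. Start from $T=0$. At stage $l$, update $T$ on batch $l$ in dimension

$$D^{(l)}=D\wedge\lfloor c_02^l\rfloor ,$$

doing nothing if $D^{(l)}=0$. The output of stage $L$ is the estimator $\hat e^D$. Neither the transitions nor the dropout probabilities are estimated.

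## 3. Oracle inequality and minimax risk

### 3.1. *MISE bound*

Throughout, $K$ denotes a constant depending only on $(f_0,f_1,\phi,\kappa)$, whose value may change between occurrences. Our first theorem bounds the mean integrated squared error (MISE).

**Theorem 3.1** *Assume* (A0)–(A2) *and $\mathbb EY^2<\infty$. For all $n$, $N$ and $D$,*

$$\mathbb E\|\hat e^D-e\|_N^2\le K\Big\{b^2(D)+\mathbb EY^2\,\frac{\mathcal D(D)}n\Big\}. \tag{10}$$

*If $\lambda\equiv0$ and there is no dropout,* (A0) *may be omitted.*

For a baseline covariate, $X_t=X$, Assumption (A0) is automatic and we take $\lambda\equiv0$. The bound then has the form $b^2(D)+D/n$ found by Brunel and Comte (2011), here for a loss averaged over visits and with covariate-dependent censoring.

### 3.2. *Minimax risk*

Let $\mathcal M$ be the set of all laws described in Section 2.1 that satisfy (A0)–(A2) and $\mathbb EY^2\le4$. The following is the main result.

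**Theorem 3.2** *Under* (A3), *for all $n$ and $N$,*

$$\frac1{1600\,\phi}\,\frac{\mathcal D(n)}n\ \le\ \inf_{\hat e}\sup_{\mathcal M}\mathbb E\|\hat e-e\|_N^2\ \le\ K\,\frac{\mathcal D(n)}n .$$

*The upper bound is attained by $\hat e^n$ and does not use* (A3). *The lower bound already holds when the marker is the stationary $P$-chain, nobody drops out and $Y\in\{1,2\}$.*

In the laws used for the lower bound, the only unknown is the regression of $Y$ on the last measurement. Unknown transitions, mortality between visits and dropout therefore increase the worst-case risk by no more than a constant factor. Faster rates remain possible on subclasses with additional regularity.

We now drop (A0). Let $\mathcal H$ be the set of laws without dropout for which (A1) holds, $(X_0,\dots,X_{N-1})$ is the stationary $P$-chain, and $Y\le2$ has an arbitrary conditional law given the whole chain. The marker is still observed only before death.

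**Theorem 3.3** *Under* (A3), *for all $n$ and $N$,*

$$\frac1{2400\,\phi}\,\frac{D_n^*}n\ \le\ \inf_{\hat e}\sup_{\mathcal H}\mathbb E\|\hat e-e\|_N^2\ \le\ K\,\frac{D_n^*}n .$$

*The upper bound is attained by $\hat e^{D_n^*}$, computed with all discounts $p_j$ equal to zero.*

For $k>D_n^*$ we have $(1+\lambda_k)^{-1}<(D_n^*+1)/n$, so that $\mathcal D(n)\le3D_n^*$. The ratio $D_n^*/\mathcal D(n)$ measures, up to constants, what the Markov assumption is worth.

### 3.3. *Selection by the contrast*

The estimator uses the sequence $(\lambda_k)$. For uncensored lifetimes bounded by a known $\tau$, the contrast (6) can choose it.

Let $n\ge2$. Let $\mathcal L_n$ consist of the nondecreasing sequences $\lambda'$ with $\lambda'_1=0$ and values in $\{0,1,2,4,\dots\}\cap[0,n\wedge N]$ that are constant on each block $(2^{j-1},2^j]$ and constant from index $n$ on. On the first half of the sample, compute $\hat e^D$ for every $D\le n$ and $\lambda'\in\mathcal L_n$, and clip it to $[0,\tau]$. Let $\tilde e$ be the candidate minimising (6) on the second half.

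**Theorem 3.4** *Assume* (A0), (A1), *$Y\le\tau$ and no dropout. For every sequence $(\lambda_k)$ satisfying* (A2),

$$\mathbb E\|\tilde e-e\|_N^2\le K\min_{D\le n}\Big\{b^2(D)+\tau^2\frac{\mathcal D(D)}n\Big\}+K\tau^2\frac{\log n}n .$$

*Without* (A0), *the same inequality holds with $D$ in place of $\mathcal D(D)$.*

For such data, one estimator attains the orders of both Theorems 3.2 and 3.3, up to an additive $\log n/n$. It does not need to know $(\lambda_k)$ or whether (A0) holds.

## 4. Examples

Assumption (A2) can be checked by comparison. Suppose that (A1) and (A3) hold and that, for some $a>0$,

$$\mathbb P(X_t\in B,\ R_t=1\mid X_{t-1}=x,\ R_{t-1}=1)\ge aP(x,B). \tag{11}$$

By (5), Assumption (A2) then holds for the sequence $(af_0\lambda_k)$. This multiplies $\mathcal D$ by at most $1/(af_0)$.

In both examples, the hazard up to the last visit is any measurable function of time and of the current marker, bounded by $h_0$. The remaining life has any law given $X_{N-1}$, subject to $\mathbb EY^2\le4$. We also take $q_t\le1/2$. Given the marker path, a subject then stays at risk with probability at least $\exp(-h_0-2\kappa)$.

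### 4.1. *Diffusions with measurable coefficients*

Let the marker be a diffusion on the $d$-dimensional torus with generator $\operatorname{div}(\Sigma\nabla)+\mu\cdot\nabla$. The coefficients are bounded measurable functions of time and position, and $\Sigma$ is symmetric and uniformly elliptic. The initial density is bounded above and below.

By Aronson (1968), the transition density over a lag $u\le1$ lies between constant multiples of two periodised Gaussian kernels with variances proportional to $u$. This gives (A1) with $\pi$ uniform. It also gives (11), with $P$ a heat kernel at a time proportional to $1/N$.

Order the trigonometric basis by frequency. Then $\lambda_k\asymp N\wedge k^{2/d}$ for $k\ge2$, and for $n\ge2$

$$\frac{\mathcal D(n)}n\asymp\frac1N+\begin{cases}n^{-1},&d=1,\\ n^{-1}\log n,&d=2,\\ n^{-2/d},&d\ge3,\end{cases}\qquad\qquad\frac{D_n^*}n\asymp\frac1N+n^{-2/(d+2)} .$$

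The constants here depend on $d$ and on the stated bounds. The first order holds for all these diffusions, and it cannot be improved even for Brownian motion. In particular, with one marker and $N\ge n$, the whole surface $(t,x)\mapsto e_t(x)$ is estimated at the parametric rate.

### 4.2. *Many binary markers*

Let $\mathbb X=\{-1,1\}^d$ record the presence of $d$ symptoms. They start from the uniform law $\pi$ and switch independently at rate $1/4$. Mortality and dropout may depend on all of them in any way, within the bounds above. Then (A1) and (11) hold with constants free of $d$.

The Walsh functions $\prod_{i\in I}x_i$, ordered by $|I|$, satisfy (4) with $\phi=1$. They satisfy (A3) with

$$\lambda_I=N\{1-\exp(-|I|/N)\},\qquad\tfrac12(|I|\wedge N)\le\lambda_I\le|I|\wedge N .$$

Let $n=d^r$ with $1\le r\le\sqrt d/3$. At most $(d+1)^{r/3}\le\sqrt n$ sets have $|I|\le r/3$, and $n^{-1/2}\le1/r$. On the other hand, for $s=\lceil2r\rceil\le\sqrt d$ we have $\binom ds\ge(d/s)^s\ge n$, so $\lambda_n\le(3r)\wedge N$. These two facts and $\mathcal D(n)\le3D_n^*$ give

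$$\frac{\mathcal D(n)}n\asymp\frac{D_n^*}n\asymp\frac{\log d}{\log n}+\frac1N ,$$

with numerical constants.

Fix a small $\varepsilon$, let $d$ be large, and let $N$ be a sufficiently large multiple of $1/\varepsilon$. The number of subjects needed for risk $\varepsilon$ is then a power of $d$ with exponent of order $1/\varepsilon$. Learning through low-degree Walsh coefficients is classical (Linial, Mansour and Nisan 1993). Here the concentration on low degrees follows from the dynamics, with no sparsity or additivity assumption.

For frozen symptoms, $P$ is the identity and $\lambda\equiv0$. Theorem 3.2 then shows that the minimax risk stays bounded away from zero for all $n\le2^d$.

## 5. Proofs

For $t<N$, let $\mathcal F_t$ be generated by the survival history up to time $t/N$, the marker values up to visit $t$, and $U_0,\dots,U_t$. Let $\mathcal F_N$ contain all the variables. Then $C$ is a stopping time. Under (A0),

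$$M_t:=M_t^e=\mathbb E(Y\mid\mathcal F_{t\wedge C})$$

is a martingale. Its increments $\delta_s=M_{s+1}-M_s$ satisfy $\sum_s\mathbb E\delta_s^2\le\mathbb EY^2$.

We write $|g|_t^2=\mathbb E[R_tg^2(X_t)]$. By (A1), $f_0\|g\|^2\le|g|_t^2\le f_1\|g\|^2$.

### 5.1. *Proof of Proposition 2.1*

**Lemma 5.1** *Assume* (A1) *and* (A2), *and let $s<N$. Let $(V_t)_{t\le s}$ be a square integrable martingale with $V_t=v_t(X_t)$ on $\{R_t=1\}$. Then*

$$\frac1N\sum_{t\le s}\mathcal E(v_t)\le\frac{\mathbb EV_s^2}{f_0}.$$

*Proof* By (A1), $v_t\in\mathbb L^2(\pi)$. Since $R_t\le R_{t-1}$, Assumption (A2) gives $\mathcal E(v_t)/N\le\mathbb E(V_t-V_{t-1})^2$ for $t\ge1$. Since $\lambda_k\le N$, we also have $\mathcal E(v_0)/N\le\|v_0\|^2\le\mathbb EV_0^2/f_0$. Add these bounds, using $f_0\le1$ and the orthogonality of martingale increments. ∎

Apply the lemma to $M$, with $v_t=t/N+e_t$. Adding a constant does not change $\mathcal E$, so $N^{-1}\sum_t\mathcal E(e_t)\le\mathbb EY^2/f_0$. Moreover, $0\le e_t(X_t)\le M_t$ on $\{R_t=1\}$, so $\|e_t\|^2\le\mathbb EY^2/f_0$. This proves the first inequality. The second follows because $(1+\lambda_k)^{-1}\le\mathcal D(D)/D$ for $k>D$. ∎

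### 5.2. *Proof of Theorem 3.1*

Set $\beta=1+\kappa+60\kappa^2f_1/f_0$ and $\omega_t=\exp(\beta t/N)$. Define the weighted norm

$$\|T\|_\omega^2=\frac1N\sum_t\omega_t\|T_t\|^2 .$$

It is equivalent to $\|\cdot\|_N$, since $1\le\omega_t\le\exp(\beta)$. We use the following result, proved in Section 5.3.

**Proposition 5.1** *Under the assumptions of Theorem 3.1, let $T$ be deterministic with every $T_t$ in $S_D$. Let $T'$ be its update in dimension $D$ on a batch of size $m\ge D/c_0$. Then*

$$\mathbb E\|T'-e\|_\omega^2\le\frac14\|T-e\|_\omega^2+K\Big\{b^2(D)+\mathbb EY^2\,\frac{\mathcal D(D)}m\Big\}.$$

Let $r_l$ be the expected squared $\omega$-error after stage $l$, and put

$$B_l=b^2(D)+2^{-l}\,\mathbb EY^2\,\mathcal D(D).$$

If $D^{(l)}=0$, as happens for $l=0$, then $2^l<1/c_0$ and the current estimator is zero. Since $\mathcal D(D)\ge1$, we get $r_l=\|e\|_\omega^2\le KB_l$.

If $1\le D^{(l)}<D$, then $D^{(l)}\ge c_02^{l-1}$, and Proposition 2.1 gives $b^2(D^{(l)})\le KB_l$. This inequality is trivial if $D^{(l)}=D$. The dimensions $D^{(l)}$ are nondecreasing, so Proposition 5.1 applies conditionally on the earlier batches. It yields

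$$r_l\le\tfrac14r_{l-1}+KB_l .$$

As $B_{l-1}\le2B_l$, induction gives $r_L\le2KB_L$. Finally $2^L>n/4$, which proves (10).

When $\lambda\equiv0$ and there is no dropout, the only bias bound used above is $\|e_t\|^2\le\mathbb EY^2/f_0$. This follows from Jensen's inequality without (A0). ∎

### 5.3. *Proof of Proposition 5.1*

For a square integrable response $y$, let $\Pi_{t,D}\,y$ minimise $\mathbb E[R_t\{y-g(X_t)\}^2]$ over $g\in S_D$. It is the $|\cdot|_t$-orthogonal projection of $\mathbb E(y\mid X_t=\cdot,\ R_t=1)$. We use the same symbol for the projection of a function.

We first record a standard bound for stochastic gradient descent. Put $K_0=4\phi/f_0^2$.

**Lemma 5.2** *Under* (A1), *if the triples $(R_t^i,X_t^i,y^i)$ are independent and identically distributed, then*

$$\mathbb E\|H_{t,D}\,y-\Pi_{t,D}\,y\|^2\le K_0\,\frac Dm\,\mathbb E(R_ty^2).$$

*Proof* Write $\sigma^2=\mathbb E(R_ty^2)$, $i_0=2\phi D/f_0$, $\eta_i=2/\{f_0(i+i_0)\}$ and $\gamma_i=g_i-\Pi_{t,D}\,y$. Expand the square in (8), and use (4) and the normal equations. Conditionally on the first $i-1$ subjects, the mean of $\|\gamma_i\|^2$ is at most

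$$\|\gamma_{i-1}\|^2-2\eta_i|\gamma_{i-1}|_t^2+\eta_i^2\phi D\,(\sigma^2+|\gamma_{i-1}|_t^2).$$

Since $\eta_i\phi D\le1$, it follows that

$$\mathbb E\|\gamma_i\|^2\le\Big(1-\frac2{i+i_0}\Big)\mathbb E\|\gamma_{i-1}\|^2+\frac{K_0D\sigma^2}{(i+i_0)^2}.$$

Also $\|\gamma_0\|^2\le\sigma^2/f_0\le K_0D\sigma^2/i_0$. Induction gives $\mathbb E\|\gamma_i\|^2\le K_0D\sigma^2/(i+i_0)$. ∎

*Decomposition of the error.* Let $\epsilon=T-e$ and $w_j(u)=(1-p_j)^u$. Fix $t$ and abbreviate $H_j=H_{t,D_j}$, $\Pi_j=\Pi_{t,D_j}$ and $Q_j=\Pi_j-\Pi_{j-1}$, with $\Pi_{-1}=0$. The $Q_j$ are mutually orthogonal projections for $|\cdot|_t$.

With $R_N=0$, we have

$$M_s^T-M_s=R_s\epsilon_s(X_s)+\mathbf 1\{C\le s\}\,\epsilon_C(X_C).$$

Summation by parts shows that $y_t(T,p_j)=\xi_j+\zeta_j$ on $\{R_t=1\}$, where

$$\xi_j=\sum_{s\ge t}w_j(s-t)\,\delta_s,$$

$$\zeta_j=-\epsilon_t(X_t)+\sum_{s>t}w_j(s-t-1)\big(p_jR_s+\mathbf 1\{C=s\}\big)\epsilon_s(X_s). \tag{12}$$

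All sums over $s$ stop at $N-1$. Set $w_{J+1}=\xi_{J+1}=\zeta_{J+1}=0$, and define

$$v_{t,s}(x)=\mathbb E\{R_s\epsilon_s(X_s)\mid X_t=x,\ R_t=1\},$$

$$u_{t,s}(x)=\mathbb E\{\mathbf 1\{C=s\}\epsilon_s(X_s)\mid X_t=x,\ R_t=1\}.$$

Sum (9) by parts in $j$ and use $\Pi_JT_t=T_t$. This gives $T'-e=G^1+\dots+G^5$, with

$$G_t^1=\Pi_Je_t-e_t,$$

$$G_t^2=\sum_jQ_j\sum_{s>t}p_jw_j(s-t-1)\,v_{t,s},\qquad G_t^3=\sum_jQ_j\sum_{s>t}w_j(s-t-1)\,u_{t,s},$$

$$G_t^4=\sum_j(H_j-\Pi_j)(\zeta_j-\zeta_{j+1}),\qquad G_t^5=\sum_jH_j(\xi_j-\xi_{j+1}).$$

By (A1), $\|G^1\|_N^2\le(f_1/f_0)\,b^2(D)$.

*Study of $G^2$.* For each $j$, the weights $p_jw_j(s-t-1)$ have sum at most 1, and each is at most $p_j$. Orthogonality and Jensen's inequality give

$$|G_t^2|_t^2\le\sum_{s>t}\sum_jp_j|Q_jv_{t,s}|_t^2 .$$

The $p_j$ are nondecreasing and $p_0=0$. Hence, for any $v$,

$$\begin{aligned}\sum_jp_j|Q_jv|_t^2&\le\sum_{j\ge1}(p_j-p_{j-1})\,|v-\Pi_{j-1}v|_t^2\\&\le f_1\sum_{j\ge1}(p_j-p_{j-1})\sum_{k>D_{j-1}}\langle v,\varphi_k\rangle^2\ \le\ \frac{f_1}{AN}\,\mathcal E(v).\end{aligned}$$

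For fixed $s$, Assumption (A0) and the dropout mechanism imply

$$\mathbb E\{R_s\epsilon_s(X_s)\mid\mathcal F_t\}=R_tv_{t,s}(X_t),\qquad t\le s .$$

Lemma 5.1 therefore gives $N^{-1}\sum_{t<s}\mathcal E(v_{t,s})\le(f_1/f_0)\|\epsilon_s\|^2$. Since $\omega_t\le\omega_s$ for $t<s$, we obtain

$$\|G^2\|_\omega^2\le\frac{f_1^2}{Af_0^2}\|\epsilon\|_\omega^2=\frac1{60}\|\epsilon\|_\omega^2 . \tag{13}$$

*Study of $G^3$.* For $s>t$,

$$\mathbb P(C=s\mid\mathcal F_t)\le\frac\kappa N,\qquad\mathbb E\{\mathbf 1\{C=s\}\epsilon_s^2(X_s)\}\le\frac{\kappa f_1}N\|\epsilon_s\|^2 .$$

The Cauchy–Schwarz inequality gives $|u_{t,s}|_t^2\le\kappa^2f_1\|\epsilon_s\|^2/N^2$. Consequently,

$$|G_t^3|_t^2\le N\sum_{s>t}\sum_j|Q_ju_{t,s}|_t^2\le\frac{\kappa^2f_1}N\sum_{s>t}\|\epsilon_s\|^2 .$$

As $N^{-1}\sum_{t<s}\omega_t\le\omega_s/\beta$, this yields

$$\|G^3\|_\omega^2\le\frac{\kappa^2f_1}{f_0\beta}\|\epsilon\|_\omega^2\le\frac1{60}\|\epsilon\|_\omega^2 . \tag{14}$$

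*Study of $G^4$.* In (12), apply Jensen's inequality to the terms containing $R_s$, and note that the events $\{C=s\}$ are disjoint. We get

$$\mathbb E(R_t\zeta_j^2)\le3f_1\Big\{\|\epsilon_t\|^2+\sum_{s>t}p_jw_j(s-t-1)\|\epsilon_s\|^2+\frac\kappa N\sum_{s>t}\|\epsilon_s\|^2\Big\}.$$

Multiply by $\omega_t/N$ and sum over $t$. Since $\beta\ge\kappa$, the result is at most $9f_1\|\epsilon\|_\omega^2$ for every $j$. Lemma 5.2, Minkowski's inequality and $\sum_j\sqrt{D_j}\le5\sqrt D$ now give

$$\mathbb E\|G^4\|_\omega^2\le900\,K_0f_1\,\frac Dm\,\|\epsilon\|_\omega^2\le\frac1{60}\|\epsilon\|_\omega^2, \tag{15}$$

where the last step uses $D/m\le c_0$.

*Study of $G^5$.* By linearity,

$$G_t^5=\sum_{s\ge t}\sum_j(w_j-w_{j+1})(s-t)\,H_j\delta_s .$$

The coefficients of $H_j$ depend only on the pairs $(R_t^i,X_t^i)$. The $\delta_s^i$ are martingale differences for the joint filtration of the batch. Terms with different $s$ are therefore orthogonal in mean square.

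For fixed $s$, the weights $(w_j-w_{j+1})(s-t)$ are nonnegative and sum to 1, and $\Pi_j\delta_s=0$. Jensen's inequality, Lemma 5.2 and summation by parts give

$$\mathbb E\|G_t^5\|^2\le\frac{K_0}m\sum_{s\ge t}\mathbb E\delta_s^2\sum_j(D_j-D_{j-1})\,w_j(s-t).$$

Next,

$$\frac1N\sum_{t\le s}w_j(s-t)\le1\wedge\frac1{Np_j}\le\frac{2A}{1+\lambda_{D_{j-1}+1}} .$$

If $D_{j-1}<k\le D_j$, then $D_{j-1}+1\ge\lceil k/2\rceil$. Hence

$$\sum_j\frac{D_j-D_{j-1}}{1+\lambda_{D_{j-1}+1}}\le2\mathcal D(D),\qquad\text{and so}\qquad\mathbb E\|G^5\|_N^2\le4AK_0\,\mathbb EY^2\,\frac{\mathcal D(D)}m . \tag{16}$$

To conclude, use $\|T'-e\|_\omega^2\le5\sum_{i=1}^5\|G^i\|_\omega^2$, the bound on $G^1$, and (13)–(16).

It remains to treat $\lambda\equiv0$ without dropout and without (A0). The update is then $T'_t=T_t+H_{t,D}\{Y-t/N-T_t(X_t)\}$. Lemma 5.2 gives

$$\mathbb E\|T'_t-\Pi_Je_t\|^2\le K_0\frac Dm\big(\mathbb EY^2+f_1\|\epsilon_t\|^2\big).$$

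Together with the bound on $G^1$ and $D/m\le c_0$, this proves the proposition in that case. ∎

### 5.4. *Proof of Theorems 3.2 and 3.3*

*Upper bound in Theorem 3.2.* Take $D=n$ in Theorem 3.1 and use Proposition 2.1.

*Upper bound in Theorem 3.3.* We need a substitute for Proposition 2.1. It comes from a discrete version of the forward and backward martingale decomposition of Lyons and Zheng (1988).

Let $z\ge Z_0\ge\dots\ge Z_{N-1}\ge0$, where $z$ is a constant and the $Z_t$ are random. Put

$$a_t(x)=\mathbb E(Z_t\mid X_t=x),\qquad S^2=\frac1N\sum_t\mathcal E(a_t)<\infty .$$

Extend the stationary chain to all integer indices, and write

$$(I-P^2)a_t(X_t)=\{a_t(X_t)-Pa_t(X_{t-1})\}+\{Pa_t(X_{t-1})-P^2a_t(X_t)\}.$$

The first terms are martingale differences for the filtration of the chain. By reversibility, the second terms are martingale differences in reversed time. By (5), each term has second moment at most $\mathcal E(a_t)/N$. Doob's inequality bounds the maximal partial sums in $\mathbb L^2$ by $2S$ and $4S$, respectively. Since $Z_t$ is nonincreasing, Abel summation gives

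$$S^2=\mathbb E\sum_tZ_t\,(I-P^2)a_t(X_t)\le z\,\mathbb E\max_s\Big|\sum_{t\le s}(I-P^2)a_t(X_t)\Big|\le6zS .$$

Thus $S\le6z$.

Apply this to $Z_t=(Y-t/N)_+$ and to $Z_t=\mathbf 1\{Y>t/N\}$, and call the two conditional means $a_t$ and $\bar a_t$. Then $e_t=a_t/\bar a_t\le2$ and $\bar a_t\ge f_0$, so

$$|e_t(x)-e_t(x')|\le f_0^{-1}\big\{|a_t(x)-a_t(x')|+2|\bar a_t(x)-\bar a_t(x')|\big\}.$$

Under (A3), $\mathcal E(g)=\frac N2\,\mathbb E\{g(X_0)-g(X_2)\}^2$. It follows that $N^{-1}\sum_t\mathcal E(e_t)\le K$. As $\|e_t\|\le2$, we obtain

$$b^2(D_n^*)\le\frac K{1+\lambda_{D_n^*+1}}\le K\,\frac{D_n^*+1}n .$$

If $D_n^*$ is the dimension of $\mathbb L^2(\pi)$, the bias is zero. The last assertion of Theorem 3.1, applied with the zero sequence, finishes the upper bound.

*A common construction for the lower bounds.* Let the marker be the stationary $P$-chain, with no dropout. Choose a set $\mathcal V$ of visits, a dimension $D$ and a number $\nu>0$ such that

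$$\nu\le1/n,\qquad\nu\phi D\,|\mathcal V|\le1/2. \tag{17}$$

Let the parameters $\theta_{s,k}$, for $s\in\mathcal V$ and $k\le D$, be independent $\mathcal N(0,\nu)$ variables. Given $\theta$ and the path, let $Y\in\{1,2\}$, with

$$\mathbb P_\theta(Y=2\mid X_0,\dots,X_{N-1})=\frac12+\frac14\sin F_\theta,\qquad F_\theta=\sum_{s\in\mathcal V}\sum_{k\le D}\theta_{s,k}\varphi_k(X_s).$$

Every such law belongs to $\mathcal H$. If $\mathcal V=\{N-1\}$, it satisfies (A0) and belongs to $\mathcal M$ by (5).

Call a pair $(t,k)$ with $k\le D$ *close* if some $s\in\mathcal V$ satisfies

$$|t-s|\le\frac N{2(1+\lambda_k)} .$$

Fix a close pair and such an $s$. Then

$$|\rho_k|^{|t-s|}\ge(1-\lambda_k/N)^{|t-s|}\ge1/2 .$$

The coefficient $c(\theta)=\langle e_t,\varphi_k\rangle$ has derivative

$$\frac{\partial c}{\partial\theta_{s,k}}=\frac14\,\mathbb E\{\varphi_k(X_t)\varphi_k(X_s)\cos F_\theta\}.$$

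For a fixed path, $F_\theta$ is centred Gaussian under the prior, with variance at most $1/2$ by (4) and (17). The prior mean of $\cos F_\theta$ therefore lies in $[3/4,1]$. The product $\varphi_k(X_t)\varphi_k(X_s)$ has mean $\rho_k^{|t-s|}$ and absolute mean at most 1. Writing $\mathbf E$ for expectation over both the prior and the data, we deduce

$$\Big|\mathbf E\frac{\partial c}{\partial\theta_{s,k}}\Big|\ge\frac14\Big(\frac12-\frac14\Big)=\frac1{16}.$$

We now use the van Trees argument (Gill and Levit 1995). Let $\dot\ell$ be the derivative in $\theta_{s,k}$ of the log joint density of $\theta$ and the data. The success probabilities lie in $[1/4,3/4]$, so one subject carries Fisher information at most $1/3$. Hence

$$\mathbf E\dot\ell^2\le\frac n3+\frac1\nu\le\frac4{3\nu}.$$

Any estimator $\hat c$ may be clipped to $[-2,2]$ without increasing its error. Integration by parts gives $\mathbf E\{(\hat c-c)\dot\ell\}=\mathbf E\,\partial c/\partial\theta_{s,k}$. By the Cauchy–Schwarz inequality,

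$$\mathbf E(\hat c-c)^2\ge\frac{3\nu}{4\cdot16^2}\ge\frac\nu{400}.$$

Parseval's identity now shows that every estimator satisfies

$$\mathbf E\|\hat e-e\|_N^2\ge\frac\nu{400N}\,\#\{\text{close pairs}\}. \tag{18}$$

*Lower bound in Theorem 3.2.* Take $\mathcal V=\{N-1\}$, $D=n$ and $\nu=1/(2\phi n)$. For each $k\le D$, at least $N/\{2(1+\lambda_k)\}$ visits give a close pair. The right side of (18) is at least $\mathcal D(n)/(1600\phi n)$.

*Lower bound in Theorem 3.3.* Take $D=D_n^*$ and $\nu=1/(6\phi n)$. Let $\mathcal V$ be the set of visits that are multiples of $\lfloor N/\{2(1+\lambda_D)\}\rfloor+1$. Then $|\mathcal V|\le3(1+\lambda_D)$, so (17) follows from (3). All $ND$ pairs are close, and the right side of (18) equals $D_n^*/(2400\phi n)$. ∎

### 5.5. *Proof of Theorem 3.4*

Let $J_n=\lceil\log_2n\rceil$. A member of $\mathcal L_n$ is determined by $J_n$ nondecreasing values from a set of at most $J_n+2$ elements. Thus

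$$|\mathcal L_n|\le\binom{2J_n+1}{J_n}\le4n^2,$$

and there are at most $4n^3$ candidates.

Given $\lambda$, define $\lambda'\in\mathcal L_n$ on the block $(2^{j-1},2^j]$, for $1\le j\le J_n$, by rounding $n\wedge\lambda_{2^{j-1}+1}$ down to an allowed value. Then $\lambda'\le\lambda$, so (A2) holds for $\lambda'$. For $k\le n$,

$$\frac1{1+\lambda'_k}\le\frac2{1+\lambda_{\lceil k/2\rceil}}+\frac2n .$$

For $D\le n$, the sum (2) formed with $\lambda'$ is therefore at most $6\mathcal D(D)$. Clipping does not increase the error. By Theorem 3.1, the candidate $(D,\lambda')$ has risk at most $K\{b^2(D)+\tau^2\mathcal D(D)/n\}$. Without (A0), the candidate $(D,0)$ has risk at most $K\{b^2(D)+\tau^2D/n\}$.

Now condition on the first half of the sample. One subject's contribution to the difference between the contrasts of a candidate $T$ and of $e$ is

$$\ell_T=\frac1N\sum_tR_t\,(T_t-e_t)(X_t)\,\big\{(T_t+e_t)(X_t)-2(Y-t/N)\big\}.$$

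Its mean is $\Delta(T)=N^{-1}\sum_t|T_t-e_t|_t^2$. Moreover, $|\ell_T|\le2\tau^2$ and $\mathbb E\ell_T^2\le4\tau^2\Delta(T)$.

Let $\bar\ell_T$ be the average of $\ell_T$ over the second half. By Bernstein's inequality and a union bound, with probability at least $1-\exp(-x)$, every candidate satisfies

$$|\bar\ell_T-\Delta(T)|\le\frac12\Delta(T)+K\tau^2\,\frac{\log n+x}n .$$

On this event, $\Delta(\tilde e)\le3\min_T\Delta(T)+4K\tau^2(\log n+x)/n$. Integrate over $x$, take the expectation over the first half, and use $f_0\|T-e\|_N^2\le\Delta(T)\le f_1\|T-e\|_N^2$. ∎
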